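# On the tuning parameter of Vanilla ISIS: a critical condition number for sure screening in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vanilla ISIS (Van-ISIS) algorithm of Fan et al. (2009) alternates between recruiting a batch of predictors and refitting by LASSO or SCAD. Zhang et al. (2018) proved that in linear models it covers the true model at some iteration, under a bound on the tuning parameter $\lambda$ that shrinks as more predictors are recruited. We show that the need for such a bound depends on whether the sparse condition number exceeds $K^*=17+12\sqrt2\approx33.97$. Suppose that $\lambda$ is fixed across iterations, that the batch size $a$ is at least a large multiple of the number $t$ of relevant predictors, and that the noise is small relative to the smallest nonzero coefficient $\beta_{\min}$. Below $K^*$, sure screening holds for $\lambda\le c\beta_{\min}$ with SCAD and for $\lambda\le c\beta_{\min}/\sqrt t$ with LASSO. Above $K^*$, the worst-case range ends at order $\beta_{\min}/\sqrt a$ already for three comparable coefficients. For every $K>K^*$ we also construct a single Gaussian model with condition number below $K$ and $t=O(\log a)$. Once the sample size exceeds an explicit polynomial bound, with high probability Van-ISIS never covers this model, simultaneously for both penalties and all $\lambda\ge C\beta_{\min}/\sqrt a$.

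## 1. Introduction

When a regression has far more predictors than observations, it is common to discard most of them by a cheap ranking before applying a method such as the LASSO (Tibshirani, 1996) or SCAD (Fan and Li, 2001). A discarded predictor cannot be recovered by the later fit. The ranking should therefore keep every relevant predictor with probability tending to one, which Fan and Lv (2008) called the sure screening property.

Their sure independence screening method ranks marginal correlations, and it can miss a relevant predictor that is marginally uncorrelated with the response. They proposed an iterative version, ISIS, as a remedy. Fan et al. (2009) introduced Van-ISIS, which ranks predictors by their contribution given the current model and then applies a penalized fit to the old and new predictors together. Saldana and Feng (2018) implemented a variant in the R package SIS.

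Zhang et al. (2018) established sure screening for these algorithms in linear models with bounded sparse eigenvalues. Their conditions on $\lambda$ differ markedly between the algorithms. For ISIS, $\lambda$ may be of order $\beta_{\min}$. For Van-ISIS it must be of order at most $\beta_{\min}^2/(\sigma_y\sqrt s)$, where $\sigma_y^2$ is the variance of the response and $s$ counts the relevant and the recruited predictors. Their conclusion for Van-ISIS is also weaker, since the true model is covered only at some unspecified iteration.

The dependence on $s$ is surprising. It suggests that giving the penalized fit more candidates can make it fail, and it could well be an artifact of the proof. We know of no result that decides this. The examples of Wang et al. (2017) concern one-step marginal screening. The lower bounds of Somani et al. (2018) and Lin et al. (2026) concern how many predictors must be selected.

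We show that the answer changes at the condition number
$$K^*=(1+\sqrt2)^4=17+12\sqrt2 .$$
Throughout, $\lambda$ is the same in all iterations and the noise is small in the sense of Section 3.1. For every condition number, $\lambda\le c\beta_{\min}/\sqrt s$ suffices, and the true model stays covered once it is found. Below $K^*$, with batches of size at least $Ct$, the dependence on $s$ disappears. Above $K^*$ it cannot be removed: we give Gaussian models with three relevant predictors on which Van-ISIS stops with two of them missing. We also give one model that defeats all $\lambda\ge C\beta_{\min}/\sqrt a$ at once. The examples need a sample size polynomial in $a$, which the assumptions of Zhang et al. (2018) provide.

The failure arises because screening uses the least squares residual, whereas selection uses the penalized residual. When $N$ irrelevant predictors are in the model, the two residuals can differ by an amount of order $\lambda\sqrt N$, enough to cancel the signal of a missing predictor. Those irrelevant predictors, however, survive only as proxies for the missing ones. A sharp matrix inequality shows that the two effects are incompatible below $K^*$. The descent arguments around this inequality follow Wang (2009) and Zhang et al. (2018), and hiding a predictor by a zero marginal correlation is a device of Fan and Lv (2008). The number $17+12\sqrt2$ also occurs in the convexity criterion of Lin and Sinnamon (2011) for a product of two quadratic forms, which we do not use.

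Section 2 describes the algorithms, and Section 3 states the assumptions and four theorems. Section 4 proves the theorems from preliminary results that are established in the Appendix. Section 5 discusses their scope.

## 2. Background

### 2.1 Models and notation

We observe $n$ independent copies of $y=x^\top\beta+\epsilon$ with $x\in\mathbb R^p$, written as $Y=X\beta+\boldsymbol\epsilon$. Let
$$T=\{j:\beta_j\neq0\},\qquad t=|T|\ge1,\qquad \beta_{\min}=\min_{j\in T}|\beta_j|,\qquad R=\|\beta\|^2/\beta_{\min}^2 .$$
Put $\hat\Sigma=X^\top X/n$ and $\zeta=X^\top\boldsymbol\epsilon/n$. A subvector $b_S$ is padded with zeros when convenient. The matrix $M_S$ projects onto the orthogonal complement of the columns of $X_S$. Define
$$L(b)=\|Y-Xb\|^2/n,\qquad h(b)=X^\top(Y-Xb)/n,\qquad g(S)=X^\top M_SY/n .$$

### 2.2 Iterative screening algorithms

The penalty satisfies $p_\lambda(0)=0$. For $z\ge0$ its derivative is $p'_\lambda(z)=\lambda$ for LASSO and $p'_\lambda(z)=\min\{\lambda,(\gamma\lambda-z)_+/(\gamma-1)\}$ for SCAD, where $\gamma>2$ is fixed. Let $\hat b(W)$ be a global minimizer of
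$$F(b)=L(b)+\sum_jp_\lambda(|b_j|)$$
over vectors supported in $W$. At $b=\hat b(W)$ we have
$$h_j(b)=\tfrac12p'_\lambda(|b_j|)\operatorname{sgn}(b_j)\ \text{ if }b_j\ne0,\qquad |h_j(b)|\le\lambda/2\ \text{ for all }j\in W.\tag{1}$$

Start from $S_0=\emptyset$ and $b^0=0$, and repeat the following steps.

*Step 1.* For $i\notin S_k$ put $\varsigma_i=\|M_{S_k}X_i\|^2/n$. Let $A_{k+1}$ consist of the $a_{k+1}$ indices with the largest values of one of the scores
$$|g_i(S_k)|,\qquad |g_i(S_k)|/\varsigma_i^{1/2},\qquad |g_i(S_k)|/\varsigma_i .$$
Ties are broken arbitrarily.

*Step 2.* Put $b^{k+1}=\hat b(S_k\cup A_{k+1})$, and let $S_{k+1}$ be its support.

The three scores are Screening Criteria 1–3 of Zhang et al. (2018), and Step 2 is their Selection Criterion 3. The second score gives Van-ISIS and the third gives the variant of Saldana and Feng (2018). All our theorems hold for all three scores, so we call each version Van-ISIS.

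## 3. Sure screening and the tuning parameter

### 3.1 Technical assumptions

For a run of $\kappa$ iterations put $s=t+\sum_{k\le\kappa}a_k$. Our positive results are deterministic and use two conditions.

**(D1)** For all $|W|\le s$, the eigenvalues of $\hat\Sigma_{WW}$ lie in $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

**(D2)** For all $|W|\le s$, we have $\|\zeta_W\|\le\eta\beta_{\min}$, where $\eta$ is the constant in the theorem concerned.

We call $\tau_{\max}/\tau_{\min}$ the sparse condition number. For comparison, Zhang et al. (2018) assume the following.

**(A1)** $t=O(n^{\xi_t})$, $\log n<\log p=O(n^{\xi_p})$, $\beta_{\min}\ge c_\beta n^{-\xi_\beta}$ and $\sigma_y^2=O(n^{\xi_y})$. Here $\xi_t,\xi_y\ge0$, $\xi_p,\xi_\beta>0$ and $\xi_p+3(\xi_t+\xi_y+2\xi_\beta)<1$.

**(A2)** If $s=O(n^{\xi_s})$ with $\xi_p+3\xi_s<1$, then (D1) fails with probability $O(\exp(-cn^{1-2\xi_s}))$.

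**(A3)** The error is centered, sub-Gaussian and independent of $x$.

**(A4)** The response is centered, and $P(\|Y\|^2\ge2n\sigma_y^2)=O(\exp(-cn^{\xi_Y}))$ for some $\xi_Y>0$.

For such $s$, these assumptions give (D1) and (D2) with probability tending to one. Indeed, given a design satisfying (D1), the sub-Gaussian tail bound yields
$$P\big(\max_j|\zeta_j|>\eta\beta_{\min}/\sqrt s\big)\le Cp\exp(-cn^{1-2\xi_\beta-\xi_s}).$$
Since $2\xi_\beta$ and $\xi_s$ are both less than $(1-\xi_p)/3$, we have $1-2\xi_\beta-\xi_s>\xi_p$.

Our negative results use *Gaussian models*, in which $x\sim N(0,\Sigma)$, the error $\epsilon\sim N(0,\sigma^2)$ is independent of $x$, and the eigenvalues of $\Sigma$ lie in $[1,100]$. On this scale the SCAD problems that arise are strictly convex with high probability, so local minima play no part in the failures.

### 3.2 Main theorems

We begin with a range of $\lambda$ that is valid for every condition number.

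**Theorem 1.** *There are $\eta,C>0$, depending only on $\tau_{\min}$ and $\tau_{\max}$, with the following property. Assume (D1), (D2) and $\lambda\le\eta\beta_{\min}/\sqrt s$, and put $a=\min_{k\le\kappa}a_k$. For either penalty, $T\subset S_k$ implies $T\subset S_{k+1}$ for $k<\kappa$. Moreover, $T\subset S_k$ whenever*
$$C\min\{R,\ (1+t/a)\log(2R)\}\le k\le\kappa .$$

**Remark 1.** Under (A1)–(A3), this allows $\lambda$ of order $n^{-\xi_\beta-\xi_s/2}$, in place of $n^{-2\xi_\beta-(\xi_s+\xi_y)/2}$ in Theorem 3 of Zhang et al. (2018). It also upgrades the conclusion of that theorem to $T\subset S_\kappa$, without the selection consistency suggested in their Remark 4.

Below the critical condition number, $s$ drops out of the bound on $\lambda$.

**Theorem 2.** *Let $\tau_{\max}/\tau_{\min}<K^*$. There are $\eta,C>0$, depending only on $\tau_{\min}$, $\tau_{\max}$ and $\gamma$, with the following property. Assume (D1), (D2), $a_k\ge t/\eta^2$ for all $k\le\kappa$, and*
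$$\lambda\le\eta\beta_{\min}\ \text{ for SCAD},\qquad\lambda\le\eta\beta_{\min}/\sqrt t\ \text{ for LASSO}.$$
*Then $T\subset S_k$ whenever $C\log(2R)\le k\le\kappa$.*

**Remark 2.** The LASSO range has the order of the usual condition under which a single LASSO fit keeps all relevant predictors (Zhang and Huang, 2008). The order of the SCAD range cannot be increased even for a noiseless orthogonal design, where the smallest coefficient is set to zero once $\lambda$ exceeds a constant multiple of $\beta_{\min}$.

The next result shows that $K^*$ cannot be replaced by a larger number.

**Theorem 3.** *For every $K>K^*$ there is $C=C(K)$ with the following property. Let $a_k=a$ for all $k$, let $\beta_*>0$ and $\sigma\ge0$, and fix $\lambda$ with $C\beta_*/\sqrt a\le\lambda\le\beta_*$. For every $p\ge Ca$ there is a Gaussian model in which $\Sigma$ has condition number below $K$, $t=3$, and the nonzero coefficients lie in $[\beta_*,C\beta_*]$, such that the following holds. If*
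$$n\ge Ca^2(1+\sigma^2/\beta_*^2)\log p,$$
*then with probability at least $1-2p^{-a}$, for both penalties,*
$$S_1=S_2=S_3=\cdots\qquad\text{and}\qquad|S_1\cap T|=1 .$$

**Remark 3.** With three comparable coefficients, $R$ is bounded, so Theorem 1 applies with $\kappa=O(1)$ and $s=O(a)$. For such models the worst-case range above $K^*$ therefore ends at exactly the order $\beta_{\min}/\sqrt a$. Below $K^*$ it ends at order $\beta_{\min}$ for all large $a$.

The model in Theorem 3 depends on $\lambda$, so one might hope to escape by perturbing $\lambda$ or choosing it from the data. Our last theorem excludes this within the stated range.

**Theorem 4.** *For every $K>K^*$ there is $C=C(K)$ with the following property. Let $a_k=a\ge2$ for all $k$, and let $\beta_*>0$, $\sigma\ge0$ and $p\ge Ca\log a$. There is a Gaussian model in which $\Sigma$ has condition number below $K$, $t\le C\log a$, $\beta_{\min}=\beta_*$ and $\max_j|\beta_j|\le C\beta_*$, such that the following holds. If*
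$$n\ge Ca^3(\log a)^2(1+\sigma^2/\beta_*^2)\log p,$$
*then*
$$P\big(T\not\subset S_k\text{ for both penalties, all }\lambda\ge C\beta_*/\sqrt a\text{ and all }k\ge1\big)\ge1-2p^{-a}.$$

**Remark 4.** Take $\sigma=1$, $\beta_*=n^{-\xi_\beta}$, $\log p\asymp n^{\xi_p}$, $a\asymp n^{\xi_a}$ and $\kappa\asymp n^{2\xi_\beta}$, with positive exponents satisfying $\xi_p+3(\xi_a+2\xi_\beta)<1$. Both sample size conditions then hold for large $n$. The models satisfy (A1)–(A4) with $\tau_{\max}/\tau_{\min}\le K$, where (A2) follows from Proposition 4(b) and (11) below. Thus the bound on $\lambda$ is the only hypothesis of Theorem 3 in Zhang et al. (2018) that is violated. By their Theorem 2, ISIS screens the same models successfully for $\lambda\le c\beta_*$.

**Remark 5.** If $\gamma\lambda\le\beta_*$ in Theorem 3, then on the same event SCAD selects exactly $T$ from every $W\supset T$ with $|W|\le3a$. This follows from Proposition 3 below, because the population minimizer is $\beta$. Hence a selection step that is consistent on supersets of the true model does not by itself give sure screening.

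## 4. Technical details

We first state the preliminary results, whose proofs are in the Appendix, and then prove the four theorems.

### 4.1 Preliminary results

The first proposition collects basic estimates. Its constant $C$ depends only on $\tau_{\min}$ and $\tau_{\max}$.

**Proposition 1.** *Assume (D1), and put $K=\tau_{\max}/\tau_{\min}$. For (b) and (c), assume also (D2) with $\eta\le\tau_{\min}/4$.*

*(a) If $|S|<s$, $i,j\notin S$ and $|g_i(S)|>K|g_j(S)|$, then each score ranks $i$ strictly above $j$.*

*(b) If $e=\beta-b$ has at most $s$ nonzero entries and $\|e\|\ge\beta_{\min}$, then*
$$\tfrac12\tau_{\min}\|e\|^2\le L(b)-L(\beta)\le2\tau_{\max}\|e\|^2 .$$

*(c) Let $k<\kappa$ and $U=T\setminus S_k\ne\emptyset$. Put $r=\|\beta_U\|$, $g=g(S_k)$ and $A=A_{k+1}$. Then*
$$\|g_U\|\ge\tau_{\min}r/2,\qquad\|g_{U\cup A}\|\le Cr,\qquad\|g_{U\setminus A}\|^2\le K^2|U|\,\|g_A\|^2/a_{k+1}.$$

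The critical value comes from the next inequality, which is of Kantorovich–Wielandt type. Define
$$\vartheta(K)=(K^{1/2}+K^{-1/2}-2)/4 .$$
This function increases on $[1,\infty)$, and $\vartheta(K^*)=1$.

**Proposition 2.** *Let $G$ be positive definite with condition number at most $K$. If $d$ is supported in $S$ and $g$ vanishes on $S$, then*
$$(g^\top Gd)\,\big(g^\top G^{-1}(Gd)_S\big)\le\vartheta(K)^2\,\|g\|^2\,d^\top Gd .$$

We analyze the examples at the population level. In a Gaussian model write
$$\langle V,V'\rangle=E(VV')/10,\qquad\mu=\lambda/20 .$$
Gram matrices and orthonormality of random variables refer to this inner product. Let $b^*(W)$ minimize $E(y-x^\top b)^2+\sum_jp_\lambda(|b_j|)$ over vectors supported in $W$. Put $h_j^*(W)=\langle x_j,y-x^\top b^*(W)\rangle$, and let $g_j^*(W)$ be the same quantity for $\lambda=0$.

The population objective is strictly convex, so its minimizer is characterized by the first-order conditions. For both penalties these conditions give $|h_j^*|\le\mu$ on $W$. They require nothing more when $b_j^*=0$, and they read $h_j^*=\mu$ when $0<b_j^*\le20\mu$.

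**Proposition 3.** *There is an absolute constant $C_1$ with the following property. In a Gaussian model with $p\ge2$, let $n\ge C_1\bar s\log p$ and $\delta=C_1\sigma_y\sqrt{\bar s\log p/n}$. With probability at least $1-2p^{-\bar s}$, the following hold for both penalties, all $\mu\ge\delta$ and all $W$ with $|W\cup T|<\bar s$.*

*(a) If $|b_j^*(W)|\ge\delta$, then $\hat b_j(W)\ne0$.*

*(b) If $b_j^*(W)=0$ and $|h_j^*(W)|\le\mu-\delta$, then $\hat b_j(W)=0$.*

*(c) If $i,j\notin W$ and $|g_i^*(W)|\ge200|g_j^*(W)|+201\delta$, then each score computed from the model $W$ ranks $i$ strictly above $j$.*

We now define the *block* from which both examples are assembled. Given $K>K^*$, fix $\theta\in(1,1.1]$ with $\theta<\vartheta(K)$. Put $\omega=\sqrt{2\theta(1+\theta)}$ and
$$\Gamma=\begin{pmatrix}1+\theta&-\theta&-\omega\\-\theta&1+\theta&\omega\\-\omega&\omega&1+2\theta\end{pmatrix}.$$
Let $\eta_0\le1/6$ be a small constant whose reciprocal is an integer. A block is specified by a number $\bar\mu>0$ and integers $36\le N\le a$ and $0\le m\le\eta_0^2N$. Set
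$$\beta_1=\theta\bar\mu\sqrt N,\qquad B=\beta_1/(1+\theta),\qquad\beta_2=\omega B .$$
For $j=0,\dots,m$, define $\mu_{j+1}$ recursively as the root of the affine function
$$\Phi_j(\mu)=\beta_1B(1-\mu/\bar\mu)-\sum_{i=1}^j\mu_i\big(\tfrac54\mu_i-\mu\big).\tag{2}$$
Put $\Delta=\eta_0^2+\frac54\sum_{i\le m}\mu_i^2/\beta_1^2$.

Take centered jointly Gaussian variables as follows. The triple $(\tilde x_1,\bar z,\tilde x_2)$ has Gram matrix $\Gamma-\operatorname{diag}(\Delta,0,0)$. The variables
$$x_0,\qquad f_1,\dots,f_a,\qquad\bar z_2,\dots,\bar z_N,\qquad u_i,v_i,v_i',\chi_i\quad(i\le m)$$
are orthonormal and orthogonal to the triple. The block has three kinds of irrelevant predictors.

- The *decoys* are $(z_1,\dots,z_N)^\top=O(\bar z,\bar z_2,\dots,\bar z_N)^\top$, where $O$ is orthogonal with first column $\mathbf 1/\sqrt N$.
- The *fillers* are $f_1,\dots,f_a$. We write $\bar f=a^{-1/2}\sum_if_i$.
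- For $i\le m$, *cell* $i$ consists of a *sensor* $u_i$, two *helpers* $v_i,v_i'$, and a *follower* $w_i=\chi_i-\frac12u_i+\frac74v_i-\frac14v_i'$.

The relevant predictors are $x_0$ and
$$x_1=\tilde x_1+\eta_0\bar f+\beta_1^{-1}\sum_{i\le m}\mu_i(u_i+\chi_i/2)-\alpha_1x_0,$$
$$x_2=\tilde x_2+\beta_2^{-1}\bar\mu\sum_{i\le m}(2v_i+14v_i')-\alpha_2x_0,$$
where $\alpha_1=\eta_0(1-\theta^2)$ and $\alpha_2=\eta_0\{\omega\theta+200m\bar\mu^2/(B\beta_2)\}$. Their coefficients are $\beta_0=B/\eta_0+\alpha_1\beta_1+\alpha_2\beta_2$, $\beta_1$ and $\beta_2$.

The predictor $x_2$ will never be recruited, because the fillers outrank it. The predictor $x_1$ will be rejected whenever it is recruited, because the shrinkage of the decoys cancels its signal. Without cells, this cancellation works only for $\mu$ very close to $\bar\mu$. As $\mu$ decreases, more sensors survive and reveal their followers, and each follower corrects the cancellation by a small amount.

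**Proposition 4.** *If $\eta_0$ is small enough in terms of $K$, every block is well defined and has the following properties.*

*(a) We have $\mu_1=\bar\mu$ and $\mu_{m+1}\ge3\bar\mu/4$, and $\bar\mu/(8N)\le\mu_j-\mu_{j+1}\le\bar\mu/N$ for $1\le j\le m$.*

*(b) The eigenvalues of its covariance matrix lie in an interval $[\tau_1,\tau_2]\subset[1,100]$ that depends only on $K$, and $\tau_2/\tau_1<K$.*

*(c) The coefficients $\beta_0$ and $\beta_2$ lie in $[\beta_1,C(K)\beta_1]$.*

The *window* of the block is the interval $[(1-m/(8N))\bar\mu,\ \bar\mu]$. Given $\mu$ and $\delta$, call cell $i$ *on* if $\mu_i\ge\mu+\delta$ and *off* if $\mu_i\le\mu-\delta$. A cell may be neither. We need two further definitions.

- A set $S$ is *locked* if it contains $x_0$, the decoys, the helpers and the sensors of on cells, and it excludes $x_1$, $x_2$, the fillers, and the sensors and followers of off cells.
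- A set $W$ is *admissible* if it contains $x_0$, the decoys, the helpers and all sensors, and it excludes $x_2$ and the followers of off cells. If it contains $x_1$, it must also contain the followers of all on cells.

**Proposition 5.** *Consider a block that is independent of the other predictors of a Gaussian model. Let $\mu$ lie in its window, and suppose that*
$$0<\delta\le(\theta-1)\bar\mu/2,\qquad\text{and}\qquad\delta\le\bar\mu/(64\sqrt N)\ \text{ if }m\ge1.\tag{3}$$

*(a) Let $S$ be empty or locked, and write $g^*=g^*(S)$. Then $g_j^*=\eta_0\beta_1/\sqrt a$ for the fillers. We have $g_j^*=0$ for $x_2$ and the followers of off cells, and also for $x_1$ if $S$ is empty. Each of $x_0$, the decoys, the helpers and the sensors either lies in $S$ or has $|g_j^*|\ge3\bar\mu/8$. If $S$ is locked, the same alternative holds for the followers of on cells.*

*(b) Let $W$ be admissible. Then $b_j^*(W)\ge\delta$ for $x_0$, the decoys, the helpers and the sensors of on cells. If $j\in W$ is $x_1$, a filler or the sensor of an off cell, then $b_j^*(W)=0$ and $|h_j^*(W)|\le\mu-\delta$.*

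### 4.2 Proof of main theorems

In the first two proofs, $c$ and $C$ are positive constants that do not depend on $\eta$, and $\eta$ is chosen last.

**Proof of Theorem 1.** Put $W=S_k\cup A_{k+1}$. By (1), $\|h_W(b^{k+1})\|\le\lambda\sqrt s/2\le\eta\beta_{\min}/2$. If $T\subset S_k$, the identity $h(b)=\hat\Sigma(\beta-b)+\zeta$ gives
$$\tau_{\min}\|\beta-b^{k+1}\|\le\tfrac32\eta\beta_{\min}<\tau_{\min}\beta_{\min}.$$
Hence $T\subset S_{k+1}$.

Now suppose that $U=T\setminus S_k\neq\emptyset$, and use the notation of Proposition 1(c). Let $\rho_k=\|M_{S_k}Y\|^2/n-L(\beta)$. Applying Proposition 1(b) to the least squares fit and to $\beta_{S_k}$, we get
$$\tfrac12\tau_{\min}r^2\le\rho_k\le2\tau_{\max}r^2.\tag{4}$$
Adding $g_A/\tau_{\max}$ to the least squares fit lowers $L$ by at least $\|g_A\|^2/\tau_{\max}$. Also, $L(b^{k+1})$ exceeds the minimum of $L$ on $W$ by $h_W^\top\hat\Sigma_{WW}^{-1}h_W$, where $h=h(b^{k+1})$. Therefore
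$$\rho_k-\rho_{k+1}\ge\|g_A\|^2/\tau_{\max}-\eta^2\beta_{\min}^2/(4\tau_{\min}).$$
By Proposition 1(c),
$$\|g_A\|^2\ge\frac{\|g_U\|^2}{1+K^2|U|/a}\ge\frac{cr^2}{1+|U|/a}.$$
Since $r^2\ge|U|\beta_{\min}^2$, for small $\eta$ we obtain
$$\rho_k-\rho_{k+1}\ge c\max\{\beta_{\min}^2,\ \rho_k/(1+t/a)\}.$$
By (4), $\rho_0\le2\tau_{\max}R\beta_{\min}^2$, and $\rho_k\ge\tau_{\min}\beta_{\min}^2/2$ as long as $T\not\subset S_k$. The stated number of iterations follows. ∎

**Proof of Theorem 2.** Write $\vartheta=\vartheta(\tau_{\max}/\tau_{\min})<1$.

*Step 1: the penalty is small on the scale of the error.* If $e=\beta-b$ satisfies $\|e\|\ge\beta_{\min}$, then
$$\sum_{j\in T}p'_\lambda(|b_j|)\,|e_j|\le2\eta\|e\|^2.\tag{5}$$
For LASSO, the left side is at most $\lambda\sqrt t\,\|e\|$. For SCAD, take $\eta\le1/(2\gamma)$. A nonzero term then has $|b_j|<\gamma\lambda\le\beta_{\min}/2$, so $|e_j|\ge\beta_{\min}/2$ and the term is at most $2\eta e_j^2$.

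Concavity of $p_\lambda$, inequality (5) and Proposition 1(b) give
$$F(b)-F(\beta)\ge\tfrac14\tau_{\min}\|e\|^2\tag{6}$$
whenever $e$ has at most $s$ nonzero entries and $\|e\|\ge\beta_{\min}$. If $T\subset S_k$, then $F(b^{k+1})\le F(\beta)$. In that case (6) forces $\|\beta-b^{k+1}\|<\beta_{\min}$, and so $T\subset S_{k+1}$.

From now on let $S=S_k$ and $U=T\setminus S\ne\emptyset$. Put $r=\|\beta_U\|$, $b=b^k$, $e=\beta-b$ and $\rho_k=F(b^k)-F(\beta)$. We have $\|e\|\ge r$ and $F(b)\le F(\beta_S)$. Hence
$$\tfrac14\tau_{\min}\|e\|^2\le\rho_k\le2\tau_{\max}r^2.\tag{7}$$
In particular $\|e\|\le Cr$.

*Step 2: the two residual correlation vectors are positively aligned.* In this step restrict all vectors to $S\cup T$, and let $G$ be the corresponding submatrix of $\hat\Sigma$. Write $g=g(S)$ and $h=h(b)=Ge+\zeta$, so that $\|h\|\le Cr$. Let $\tilde b$ be the least squares fit on $S$, and put $d=\tilde b-b$. Then
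$$g_S=0,\qquad h=g+Gd,\qquad D:=d^\top Gd=d^\top h_S .$$
By (1), $e_jh_j\le0$ for $j\in S\setminus T$. Together with (5), this gives $e^\top h_S\le\eta\|e\|^2$. Since $G^{-1}g=e-d+G^{-1}\zeta$, it follows that
$$g^\top G^{-1}h_S\le-D+C\eta r^2.\tag{8}$$

Put $\psi=-g^\top Gd$, and suppose first that $\psi\ge\|g\|^2/2$, which is positive by Proposition 1(c). The Cauchy–Schwarz inequality gives $\psi^2\le\tau_{\max}\|g\|^2D$, so $D>0$ and $\psi/D\le2\tau_{\max}$. Because $h_S=(Gd)_S$, Proposition 2 and (8) give
$$\psi\,(D-C\eta r^2)\le\vartheta^2\|g\|^2D .$$
Thus $\psi\le\vartheta^2\|g\|^2+C\eta r^2$. By Proposition 1(c), this is at most $\frac12(1+\vartheta^2)\|g\|^2$ for small $\eta$. The last bound also holds if $\psi<\|g\|^2/2$. In both cases,
$$g_U^\top h_U=\|g\|^2-\psi\ge\tfrac12(1-\vartheta^2)\|g\|^2\ge cr^2.\tag{9}$$

*Step 3: descent.* Let $J=U\cap A_{k+1}$. Proposition 1(c) and $a_{k+1}\ge t/\eta^2$ give $\|g_{U\setminus J}\|\le C\eta r$. For small $\eta$, (9) therefore gives $g_J^\top h_J\ge cr^2$, and so $\|h_J\|\ge cr$. The vector $b+h_J/\tau_{\max}$ is supported in $S\cup A_{k+1}$, and $\lambda\sqrt{|J|}\le\eta r$. Comparing it with $b^{k+1}$, we find
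$$\rho_k-\rho_{k+1}\ge\frac{\|h_J\|\,\big(\|h_J\|-\lambda\sqrt{|J|}\big)}{\tau_{\max}}\ge cr^2\ge c\rho_k.\tag{10}$$
By (7), $\rho_0\le2\tau_{\max}R\beta_{\min}^2$, and $\rho_k\ge\tau_{\min}\beta_{\min}^2/4$ as long as $T\not\subset S_k$. Hence $T$ is covered within $C\log(2R)$ iterations, and it stays covered by Step 1. ∎

**Proof of Theorems 3 and 4.** Fix $\theta$ and $\eta_0$ as in Proposition 4. Constants now depend only on $K$. Put $\mu_*=C_0\beta_*/\sqrt a$, where $C_0$ is a large constant. By taking $C\ge20C_0$ in the theorems, we may assume that $\mu\ge\mu_*$.

*Step 1: the models.* For Theorem 3, take one block with
$$\bar\mu=\mu,\qquad m=0,\qquad N=36\lceil(\beta_*/\mu)^2\rceil .$$
For Theorem 4, take independent blocks with
$$\bar\mu=2\beta_*(1-\eta_0^2/8)^l,\qquad m=\lceil(\beta_*/\bar\mu)^2\rceil,\qquad N=m/\eta_0^2,$$
one for each integer $l\ge0$ with $\bar\mu\ge\mu_*$. Their windows cover $[\mu_*,2\beta_*]$. For Theorem 4, also add one independent predictor of unit norm with coefficient $\beta_*$. Complete both models to $p$ predictors with independent *null* predictors of unit norm and coefficient zero.

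In every block, $\beta_1=\theta\bar\mu\sqrt N$ lies between $\beta_*$ and a constant multiple of $\beta_*$. This constant does not depend on $C_0$. A block has $N+4m+3=O((\beta_*/\bar\mu)^2)$ predictors other than fillers. The sum of these numbers is $O(a/C_0^2)$, by a geometric series. For large $C_0$, at most $a$ predictors of the model are therefore neither fillers nor null. In particular $N\le a$ in each block.

The number $\ell$ of blocks is $1$ for Theorem 3 and $O(\log a)$ for Theorem 4. The claims about $t$, $\beta$ and $\Sigma$ follow from Proposition 4.

*Step 2: passage to the sample.* Apply Proposition 3 with $\bar s=(\ell+3)a$, and work on its event. We have $\sigma_y^2\le\sigma^2+100\|\beta\|^2$. The sample size conditions thus give $\delta\le c_0\beta_*/\sqrt a$ for Theorem 3 and $\delta\le c_0\beta_*/a$ for Theorem 4, where $c_0$ can be made as small as we wish. Since $\bar\mu\ge\mu_*$ and $N\le a$, condition (3) holds in every block, and $\delta\le\mu/2$.

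The population problems split over the independent parts of the model. A null predictor has $b_j^*=h_j^*=g_j^*=0$, so Proposition 3(b) shows that it is never retained. By induction, $|S_k\cup A_{k+1}\cup T|\le(\ell+2)a$, and Proposition 3 applies at every iteration.

If $\mu\ge2\beta_*$ in Theorem 4, the added relevant predictor always has $b_j^*=0$ and $h_j^*=\beta_*\le\mu-\delta$. It is never retained, which settles this case. In the remaining cases $\mu$ lies in the window of some block, and we fix that block.

*Step 3: the block stays locked.* We first bound the scores of the fillers in all blocks. A filler is orthogonal to every other predictor except the $x_1$ of its own block. For an arbitrary set $S$, a filler $j\notin S$ therefore has
$$g_j^*(S)=\eta_0(\beta_1-b_1)/\sqrt a,$$
where $b$ is the population least squares fit on $S$. Within each block this fit is an orthogonal projection of the signal. The eigenvalue bounds then show that $\beta-b$ has at most ten times the norm of $\beta$ on that block. Hence $|g_j^*(S)|\le C_2\beta_*/\sqrt a$, with $C_2$ independent of $C_0$.

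Suppose that $S_k$ is empty or locked for the fixed block. For large $C_0$ and small $c_0$, Proposition 3(c) has two consequences.

First, a predictor of this block with $|g_j^*|\ge3\bar\mu/8\ge3\mu_*/8$ ranks strictly above all fillers and all null predictors. At most $a$ predictors are of neither kind, so it is recruited.

Second, the $a$ fillers of this block lie outside $S_k$ and have $g_j^*\ge\eta_0\beta_*/\sqrt a\ge201\delta$. They rank strictly above any predictor with $g_j^*=0$, so no such predictor is recruited.

By Proposition 5(a), $S_k\cup A_{k+1}$ is admissible. Propositions 5(b) and 3(a),(b) then show that $S_{k+1}$ is locked. Thus every $S_k$ with $k\ge1$ is locked and misses $x_1$ and $x_2$. In Theorem 3 there are no cells, so each $S_k$ consists exactly of $x_0$ and the decoys. The event of Proposition 3 does not depend on $\lambda$, the penalty or the score, which gives the simultaneous statement of Theorem 4. ∎

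## 5. Discussion

For Van-ISIS with a fixed tuning parameter and large batches, the factor $s^{-1/2}$ in the bound of Zhang et al. (2018) can be removed below the condition number $17+12\sqrt2$ and is necessary in the worst case above it.

The threshold is caused by the use of two different residuals. Suppose that Step 1 of the algorithm ranks $|h_i(b^k)|$ instead, in the spirit of the cheaper alternative mentioned by Fan et al. (2009, Section 2.3). Then Theorem 2 holds for every condition number. Indeed, in the notation of its proof,
$$\tau_{\min}\|e\|^2\le e^\top(h-\zeta)\le2\eta\|e\|^2+r\|h_U\|,$$
so $\|h_U\|\ge\tau_{\min}r/2$. Inequality (10) then applies with $J$ consisting of the $|U|$ highest-ranked indices.

Our examples are worst-case constructions. Their predictors have bounded but unequal variances, as (A1)–(A4) permit. They do not cover implementations that choose a new $\lambda$ at each iteration. We have also not treated the boundary value $K^*$ itself, or determined the best range of $\lambda$ when the batches are smaller than a constant multiple of $t$.

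## Appendix A. Proof of preliminary results

**Proof of Proposition 1.** We have $M_SX_i=Xv$ for a vector $v$ supported in $S\cup\{i\}$ with $v_i=1$. Also $\|M_SX_i\|\le\|X_i\|$. Hence $\varsigma_i\in[\tau_{\min},\tau_{\max}]$, which gives (a).

Part (b) follows from $L(b)-L(\beta)=e^\top\hat\Sigma e+2\zeta^\top e$ and $|\zeta^\top e|\le\tau_{\min}\|e\|^2/4$.

For (c), let $e$ be the error of the least squares fit on $S_k$. Then $g=\hat\Sigma e+\zeta$, $\|e\|\ge r$ and $e^\top g=\beta_U^\top g_U$. It follows that
$$\tfrac34\tau_{\min}\|e\|^2\le r\|g_U\|,\qquad\|g_{U\cup A}\|\le2\tau_{\max}\|e\| .$$
These inequalities give the lower bound on $\|g_U\|$. They also give $\|e\|\le3Kr$, and hence the upper bound on $\|g_{U\cup A}\|$. Finally, (a) shows that every $j\in U\setminus A$ satisfies $g_j^2\le K^2\min_{i\in A}g_i^2\le K^2\|g_A\|^2/a_{k+1}$. ∎

**Proof of Proposition 2.** First let $\Omega$ be positive definite with condition number at most $K$, and let $v\perp w$. We claim that
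$$(v^\top\Omega w)(v^\top\Omega^{-1}w)\le\vartheta^2\|v\|^2\|w\|^2,\qquad\vartheta=\vartheta(K).$$
Rescale $\Omega$ so that its spectrum lies in $[K^{-1/2},K^{1/2}]$. The spectrum of $\Omega+\Omega^{-1}$ then lies in $[2,2+4\vartheta]$. By orthogonality,
$$|v^\top(\Omega+\Omega^{-1})w|=|v^\top\{\Omega+\Omega^{-1}-(2+2\vartheta)I\}w|\le2\vartheta\|v\|\|w\| .$$
The product of two real numbers is at most a quarter of their squared sum, so the claim follows.

We may assume $d\ne0$. Put $w=(Gd)_S$ and $D=d^\top Gd=d^\top w>0$. Let $\mathcal V$ be spanned by $w$ and the vectors vanishing on $S$, and let $P$ be the orthogonal projection onto $\mathcal V$. The operator $\Omega=PG^{-1}|_{\mathcal V}$ is positive definite with condition number at most $K$. Since $Gd\in\mathcal V$,
$$\Omega Gd=Pd=Dw/\|w\|^2 .$$
Consequently $g^\top Gd=D\,g^\top\Omega^{-1}w/\|w\|^2$. Also $g^\top G^{-1}w=g^\top\Omega w$. Applying the claim to the orthogonal vectors $g,w\in\mathcal V$ completes the proof. ∎

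**Proof of Proposition 3.** The singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ (Vershynin, 2010, Corollary 5.35). Apply this, after whitening, to the error together with any $\min(\bar s,p)$ predictors, omitting the error if $\sigma=0$. Take $z=2\sqrt{\bar s\log p}$ and use a union bound. With probability at least $1-2p^{-\bar s}$,
$$\Big|\frac1n\sum_{i=1}^nV_iV_i'-E(VV')\Big|\le\varrho\,\operatorname{sd}(V)\operatorname{sd}(V'),\qquad\varrho=C\sqrt{\bar s\log p/n}\le\tfrac14,\tag{11}$$
for all linear combinations $V,V'$ of $\epsilon$ and a common set of at most $\bar s$ predictors. In particular, the sample eigenvalues on such sets lie in $[3/4,125]$.

The function $z\mapsto p_\lambda(|z|)+z^2/2$ is convex for both penalties. Hence $F$ is strongly convex on $W$ with modulus $1/2$, and so is the population objective.

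Let $b^*=b^*(W)$. Comparison with $b=0$ gives $\operatorname{sd}(y-x^\top b^*)\le\sigma_y$. For any $j$, (11) then shows that $h(b^*)-10h^*(W)$ has norm at most $10\varrho\sigma_y$ on $W\cup\{j\}$. Thus the restriction of $F$ to $W$ has a subgradient of norm at most $20\varrho\sigma_y$ at $b^*$, and
$$\|\hat b(W)-b^*\|\le40\varrho\sigma_y .$$
For large $C_1$ we conclude that, for every $j$,
$$|\hat b_j(W)-b_j^*|<\delta,\qquad|h_j(\hat b(W))/10-h_j^*(W)|<\delta,\qquad|g_j(W)/10-g_j^*(W)|<\delta .$$
The third inequality is the case $\lambda=0$ of the second.

Part (a) is immediate. Under the hypotheses of (b) we have $|\hat b_j|<\lambda$ and $|h_j(\hat b)|<\lambda/2$, so (1) forces $\hat b_j=0$. Under the hypothesis of (c) we have $|g_i|>200|g_j|$, and Proposition 1(a) applies. ∎

**Proof of Proposition 4.** (a) Clearly $\mu_1=\bar\mu$. Suppose that $\mu_1,\dots,\mu_j\in[3\bar\mu/4,\bar\mu]$ for some $1\le j\le m$. The slope of $\Phi_j$ is $-V_j$, where
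$$V_j=\frac{\theta^2N\bar\mu}{1+\theta}-\sum_{i\le j}\mu_i\in[N\bar\mu/4,\ N\bar\mu].$$
By (2),
$$\Phi_j(\mu_j)=\Phi_{j-1}(\mu_j)-\mu_j^2/4=-\mu_j^2/4.\tag{12}$$
Hence $\mu_j-\mu_{j+1}=\mu_j^2/(4V_j)\in[\bar\mu/(8N),\bar\mu/N]$. Summing these gaps gives $\mu_{j+1}\ge(1-m/N)\bar\mu\ge3\bar\mu/4$, which continues the induction.

(b) The vector $(1,1,0)^\top$ is an eigenvector of $\Gamma$ with eigenvalue $1$. On its orthogonal complement, $\Gamma$ has trace $2+4\theta$ and determinant $(1+2\theta)^2-2\omega^2=1$. Its other eigenvalues are therefore $q>1$ and $1/q$, with $q+1/q=2+4\theta$. Thus $q<6.4$, and $q^2<K$ because $\vartheta(q^2)=\theta<\vartheta(K)$.

The Gram matrix of a cell has the eigenvalue $1$ twice. Its other two eigenvalues have product $1$ and sum $2+27/8<6$, so they lie in $[1/q,q]$.

By (a) and $m\le\eta_0^2N$, we have $\Delta\le3\eta_0^2$. Moreover $|\alpha_1|$, $|\alpha_2|$ and the norms of $x_1-\tilde x_1$ and $x_2-\tilde x_2$ are $O(\eta_0)$, with absolute constants. After the rotation $O$ is undone, the Gram matrix of the block is therefore within $O(\eta_0)$ in operator norm of a direct sum of $\Gamma$, the cell matrices and an identity matrix. Its eigenvalues lie in $[1/q-O(\eta_0),\,q+O(\eta_0)]$. The covariance matrix is ten times the Gram matrix, so (b) holds for small $\eta_0$.

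(c) This follows from $1+\theta\le\omega\le3$ and $\beta_0=B\{1/\eta_0+O(\eta_0)\}$. ∎

**Proof of Proposition 5.** The signal of the block is the orthogonal sum
$$\beta_0x_0+\beta_1x_1+\beta_2x_2=\tilde y+(B/\eta_0)x_0+\eta_0\beta_1\bar f+\sum_{i\le m}y_i,\tag{13}$$
where
$$\tilde y=\beta_1\tilde x_1+\beta_2\tilde x_2,\qquad y_i=\mu_i(u_i+\chi_i/2)+\bar\mu(2v_i+14v_i').$$
When $x_1$ and $x_2$ have coefficient zero, the fit splits into separate problems for $x_0$, the fillers, the decoys and each cell.

Give every decoy the coefficient $B(\theta-\phi)/\sqrt N$, and let $r_\phi=\tilde y-B(\theta-\phi)\bar z$ be the resulting residual of $\tilde y$. Direct multiplication gives
$$\langle\tilde x_1,r_\phi\rangle=B(1-\theta\phi)-\Delta\beta_1,\qquad\langle z_i,r_\phi\rangle=\theta\bar\mu\phi,\qquad\langle\tilde x_2,r_\phi\rangle=B\omega\phi.\tag{14}$$

(a) The value for the fillers follows from (13).

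If $S$ is empty, then $\phi=\theta$. The definitions of $\Delta$, $\alpha_1$ and $\alpha_2$ give $\langle x_1,y\rangle=\langle x_2,y\rangle=0$, and we also have $\langle w_i,y_i\rangle=0$. The values of $g^*$ for $x_0$, a decoy, $u_i$, $v_i$ and $v_i'$ are $B/\eta_0$, $\theta^2\bar\mu$, $\mu_i$, $2\bar\mu$ and $14\bar\mu$. All exceed $3\bar\mu/8$.

If $S$ is locked, then least squares gives $\phi=0$. The residual is orthogonal to $\tilde x_2$, $x_0$ and the helpers, and hence to $x_2$. If $u_i\notin S$, the residual in cell $i$ is $\mu_i(u_i+\chi_i/2)$, because this variable is orthogonal to $v_i$, $v_i'$ and $w_i$. In that case $g^*$ equals $\mu_i$ at $u_i$ and zero at $w_i$. If $u_i\in S$ and $w_i\notin S$, the residual is $\mu_i\chi_i/2$, and $g^*$ equals $\mu_i/2\ge3\bar\mu/8$ at $w_i$. This proves (a).

(b) We exhibit a vector with coefficient zero on $x_1$ that satisfies all the first-order conditions. Note that $3\bar\mu/4\le\mu\le\bar\mu$ and $\delta\le\bar\mu/20$.

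- For $x_0$, solve the one-dimensional problem. The residual is $r_0x_0$ with $|r_0|\le\mu$, and the coefficient is at least $B/\eta_0-\mu\ge\delta$.
- Give the fillers coefficient zero. Since $N\le a$, they have $h_j^*=\eta_0\beta_1/\sqrt a\le\eta_0\theta\bar\mu\le\mu/2$.
- For the decoys take $\phi=\mu/(\theta\bar\mu)$. By (14), $h_j^*=\mu$. Their common coefficient is $(\theta^2\bar\mu-\mu)/(1+\theta)\in[(\theta-1)\bar\mu,\bar\mu]$.
- If $w_i\notin W$, give $u_i,v_i,v_i'$ the coefficients $(\mu_i-\mu)_+$, $2\bar\mu-\mu$ and $14\bar\mu-\mu$. Their values of $h^*$ are $\min(\mu_i,\mu)$, $\mu$ and $\mu$.
- If $w_i\in W$, then $\mu_i>\mu-\delta$. Give $u_i,v_i,v_i',w_i$ the coefficients
$$\tfrac54\mu_i-\mu,\qquad2\bar\mu-\mu-\tfrac78\mu_i,\qquad14\bar\mu-\mu+\tfrac18\mu_i,\qquad\tfrac12\mu_i .$$
All four lie in $[\bar\mu/8,14\bar\mu]$. The residual is $\mu(u_i+v_i+v_i')$, which has inner product $\mu$ with each of the four predictors.

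Every nonzero coefficient other than that of $x_0$ lies in $(0,20\mu]$. The conditions for these predictors therefore hold under both penalties, with the margins stated in (b).

It remains to check $x_1$ when it lies in $W$. From (14) and the definition of $\Delta$,
$$\beta_1h_1^*=\beta_1B(1-\mu/\bar\mu)-\sum_{i\le m}\pi_i-\alpha_1\beta_1r_0,$$
where $\pi_i=\mu_i(\frac54\mu_i-\mu)$ if $w_i\in W$, and $\pi_i=\mu_i(\mu_i-\mu)_+$ otherwise. We have $|\alpha_1r_0|\le\mu/6$. If $m=0$, then $\mu=\bar\mu$ and $|h_1^*|\le\mu/6$.

Suppose that $m\ge1$, and let $j$ be the number of $i\le m$ with $\mu_i>\mu$. By Proposition 4(a), the window lies in $[\mu_{m+1},\mu_1]$. Thus either $j=0$ and $\mu=\bar\mu$, or $\mu_{j+1}\le\mu<\mu_j$. By (12), $|\Phi_j(\mu)|\le\bar\mu^2/4$ in both cases.

For on cells and off cells, admissibility shows that $\pi_i$ equals the corresponding summand of $\Phi_j(\mu)$ in (2), taken as zero for $i>j$. By Proposition 4(a), at most $1+16N\delta/\bar\mu$ cells are neither on nor off. For each of them, both $\pi_i$ and the summand lie in $[0,\bar\mu^2/2]$. Using (3) and $N\ge36$, we obtain
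$$|h_1^*|\le\frac{\bar\mu^2}{\beta_1}\Big(\frac34+\frac{8N\delta}{\bar\mu}\Big)+\frac\mu6\le\frac{\bar\mu^2\sqrt N}{4\beta_1}+\frac\mu6\le\frac\mu2\le\mu-\delta .$$
All first-order conditions hold, so by strict convexity this vector is the restriction of $b^*(W)$ to the block. ∎
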